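# Hill-Climbing Losses Do Not Compound in Networked Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked restless bandits model repeated interventions whose effects spread over a contact graph. Zhang, Sun and Wang (2025) show that hill-climbing performs one Bellman update within a factor $1-1/e$ when the value function is submodular. Unrolled over time, this gives a ratio that vanishes as the discount $\gamma$ tends to one.

We prove that a per-update ratio $\alpha$ gives the whole-horizon ratio $\alpha\mu/(1-\alpha+\alpha\mu)$ for every $\gamma$, where $\mu\in[0,1]$ is an explicit parameter of the individual arms. The formula is sharp. For subadditive arms $\mu=1$, and the full factor $1-1/e$ survives.

We also show that the hill-climbing operator is not a contraction, contrary to their claim. For monotone arms and fixed $\gamma$, we construct a polynomial-time Bellman operator that is a $\gamma$-contraction and needs no hypothesis on value functions. On arms with diminishing returns, its fixed point attains the ratio $1-1/e$ up to arbitrarily small error. No efficient policy secures a larger share of the optimal gain over inaction unless NP = RP.

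## 1 Introduction

A health program can reach only a few people each day, and helping one person may also help that person's contacts. Zhang, Sun and Wang (2025), henceforth ZSW, describe this situation by the Networked Restless Multi-Armed Bandit (NRMAB), in which an independent cascade follows every round of arm transitions. Their theory has two parts. Theorem 1 there says that a submodular value function gives a submodular $Q$-function, so hill-climbing approximates each Bellman update within $1-1/e$. Theorem 2 there asserts that the resulting operator is a $\gamma$-contraction.

However, a planner needs a bound on the total return. Unrolling a factor $\alpha$ per update certifies the reward at time $t$ only up to $\alpha^{t+1}$. For a constant reward rate, the resulting ratio is $\alpha(1-\gamma)/(1-\alpha\gamma)$. This is about $0.017$ when $\alpha=1-1/e$ and $\gamma=0.99$.

Our main theorem removes the dependence on $\gamma$ and determines the exact constant. It applies to ZSW's algorithm under their hypothesis, to learned $Q$-functions, and to other approximate action selectors. It also covers arms for which the return is not submodular in the schedule of interventions.

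We then turn to convergence. The hill-climbing operator is discontinuous and need not preserve submodularity. We replace it by a contraction on the original state space whose fixed point has a whole-horizon guarantee, and we prove a matching hardness result on undirected graphs.

## 2 Related Works

**Restless multi-armed bandits.** The model with independent arms is due to Whittle (1988). Our Assumption 2 is the weak form of a condition used in health applications by Mate et al. (2020). Coupling a real trajectory to a simulated ideal one is a familiar device; see Hong et al. (2023).

**Independent cascade model.** We use the live-edge representation of Kempe et al. (2003) and ZSW's monotone coupling of arm transitions. Constant ratios are known for adaptive seeding with independent rounds (Sun et al., 2018) and with myopic feedback (Peng and Chen, 2019). Neither model has restless nodes. For a single cascade on an undirected graph, greedy beats $1-1/e$ by a constant (Khanna and Lucier, 2014). Theorem 3 shows that this advantage disappears in NRMABs.

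**Approximate dynamic programming.** Classical bounds multiply an additive per-update error by powers of $1/(1-\gamma)$ (Bertsekas and Tsitsiklis, 1996). For submodular rewards, Chen et al. (2026) obtain the ratio $1/2$ when agents move independently. Rohwedder and Zenklusen (2026) obtain a ratio logarithmic in the horizon, in quasi-polynomial time, for explicitly given MDPs. The static ancestor of our Theorem 1 is the sampling lemma for submodular functions (Feige et al., 2011).

**Relaxation and sampling.** Theorem 2 builds on four known tools:

- the concave Poisson relaxation of coverage (Dughmi et al., 2011);
- dependent rounding (Srinivasan, 2001; Ageev and Sviridenko, 2004);
- greedy steps inside a Frank–Wolfe-type method (Badanidiyuru and Vondrák, 2014);
- lazy evaluation on a scenario tree (Kearns et al., 2002; Zhang and Jaillet, 2025; Cetin et al., 2025).

## 3 Problem Setting

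### 3.1 Arms

There are $n$ nodes. A state $s$ is the set of active nodes, and an action $A$ is a set of at most $k$ treated nodes, where $1\le k\le n$. We identify sets with their indicator vectors. Each node $v$ enters an intermediate set $u$ independently with probability $p_v(s_v,a_v)$. Write
$$\Delta_v(i)=p_v(i,1)-p_v(i,0)$$
for the effect of treatment in state $i$.

**Assumption 1** (ZSW; always in force). $\Delta_v(0),\Delta_v(1)\ge0$ for all $v$.

**Assumption 2** (monotone arms; used only where stated). $p_v(1,a)\ge p_v(0,a)$ for all $v$ and $a$.

Let $\mu$ and $\lambda$ be the largest numbers in $[0,1]$ such that, for all $v$,
$$p_v(0,1)\ge\mu\,\Delta_v(1),\qquad \Delta_v(0)\ge\lambda\,\Delta_v(1).$$
Then $\mu\ge\lambda$. We have $\mu=1$ when the arms are *subadditive*, meaning $p_v(1,1)\le p_v(1,0)+p_v(0,1)$. We have $\lambda=1$ when they have *diminishing returns*, meaning $\Delta_v(1)\le\Delta_v(0)$.

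### 3.2 Independent cascade

At each step, every edge $e$ of an undirected graph is live independently with probability $w_e$. The next state is the set of nodes joined to $u$ by live paths, including $u$ itself.

### 3.3 Network RMAB formulation

The reward is $R(s)=\sum_{v\in s}r_v$, scaled so that $r_v\in[0,1]$. The discount is $\gamma\in(0,1)$, so every return lies in $[0,H]$ with $H=n/(1-\gamma)$. For a function $V$ on states, put
$$Q_V(s,A)=R(s)+\gamma\,\mathbb E[V(s')\mid s,A].$$
We write $V^\pi$ for the value of a policy $\pi$, $V^*$ for the optimal value, and $V^\varnothing$ for the value of never intervening. Inequalities between functions hold at every state.

## 4 Methodology

Hill-climbing on a set function starts from $\varnothing$ and adds, $k$ times, an unchosen node of largest marginal value. ZSW's operator is $(BV)(s)=Q_V(s,A^{\rm hc})$, where $A^{\rm hc}$ is the result of hill-climbing on $Q_V(s,\cdot)$. For a monotone submodular function $f$, Nemhauser et al. (1978) prove
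$$f(A^{\rm hc})\ge(1-1/e)f(A)+(1/e)f(\varnothing)\qquad\text{for all }|A|\le k.\tag{1}$$
ZSW's use of this bound requires $V$ to be monotone as well as submodular, and we read their hypothesis that way.

### 4.1 From One Update to the Whole Horizon

**Definition 1.** Let $0<\alpha<1$. A function $V'$ is an *$\alpha$-update of $V$ with slack $\varepsilon\ge0$* if
$$V'(s)\ge\alpha\,Q_V(s,A)+(1-\alpha)\,Q_V(s,\varnothing)-\varepsilon$$
for all $s$ and all $|A|\le k$.

**Theorem 1 (No compounding).** Let each $V_{i+1}$ be an $\alpha$-update of $V_i$ with slack $\varepsilon$. Put
$$\rho(\alpha,\nu)=\frac{\alpha\nu}{1-\alpha+\alpha\nu},\qquad E_N=\frac{\varepsilon}{1-\gamma}+\gamma^N\bigl(H+\|V_0\|_\infty\bigr).$$

(a) If the $V_i$ are monotone, or if Assumption 2 holds, then
$$V_N\ge\rho(\alpha,\mu)\,V^*-E_N.$$

(b) If Assumption 2 holds, then
$$V_N-V^\varnothing\ge\rho(\alpha,\lambda)\,(V^*-V^\varnothing)-E_N.$$

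(c) For every $\alpha$ and every value of $\mu$ (respectively $\lambda$), no larger constant in (a) (respectively (b)) is valid for all $\gamma$.

**Intuition** (full proof in Appendix A.1). An $\alpha$-update is at least as good as an exact update in a world where each day's intervention is cancelled with probability $1-\alpha$. In that world, copy the actions of a simulated optimal run. Suppose a node that is active in the simulation is really active with probability $x$. After treatment, this probability is at least $\min\{x,\alpha(x+\mu(1-x))\}$. Starting from $\rho(\alpha,\mu)$ or above, it never falls below that value, and cascades preserve the bound.

**Corollary 1 (Hill-climbing).** Let
$$\rho_\mu=\frac{(e-1)\mu}{1+(e-1)\mu},$$
which equals $1-1/e$ for subadditive arms.

(a) Suppose the iterates $V_i=B^i0$ are monotone and submodular. Then the $N$-step policy they define earns at least $\rho_\mu V^*-\gamma^NH$. Likewise, the stationary policy of any monotone submodular fixed point of $B$ earns at least $\rho_\mu V^*$.

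(b) Under Assumption 2, let $\widehat Q$ be any function, such as a trained network, that is monotone and submodular in the action. Let $\pi$ be its hill-climbing policy and $U(s)=\widehat Q(s,\pi(s))$. If $|\widehat Q-Q_U|\le\varepsilon$ on all feasible pairs, then
$$V^\pi\ge\rho_\mu V^*-\frac{2\varepsilon}{1-\gamma}.$$

*Proof.* (a) Decide each arm by comparing a uniform variable with $p_v(s_v,a_v)$. Once these variables and the live edges are fixed, the next state is the union of a fixed set and one set for each $v\in A$. Hence $Q_V(s,\cdot)$ is monotone submodular whenever $V$ is, which is ZSW's Theorem 1. By (1), $BV$ is a $(1-1/e)$-update of $V$ with no slack. Apply Theorem 1(a), noting that $V_N$ is the return of the $N$-step policy. A fixed point is the value of its own policy; for it, use a constant sequence and let $N\to\infty$.

(b) By (1), $U$ is a $(1-1/e)$-update of itself with slack $\varepsilon$. Hence $U\ge\rho_\mu V^*-\varepsilon/(1-\gamma)$. Iterating $U(s)\le Q_U(s,\pi(s))+\varepsilon$ gives $V^\pi\ge U-\varepsilon/(1-\gamma)$. ∎

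### 4.2 A Bellman Operator That Contracts

Corollary 1 does not require the iterates to converge, but part (a) retains ZSW's hypothesis. Neither contraction nor that hypothesis holds in general.

**Proposition 1.** For every $\gamma\in(0,1)$, even under Assumption 2 with $\lambda=1$:

(a) $B$ can be discontinuous on monotone submodular functions;

(b) $B^20$ can fail to be submodular.

The examples are in Appendix A.2. The next theorem repairs both defects. Let $I$ denote the input length.

**Theorem 2 (Contraction).** Suppose Assumption 2 holds, and let $\varepsilon,\delta\in(0,1)$. Put
$$\Lambda=V^\varnothing+(1-e^{-\lambda})(V^*-V^\varnothing)-\varepsilon V^*-\delta,\qquad \tau=\Bigl(\frac{I}{\varepsilon\delta(1-\gamma)}\Bigr)^{O(1/(\varepsilon(1-\gamma)))}.$$

(a) There is a stationary randomized policy that takes time $\tau$ per decision and has value at least $\Lambda$.

(b) One can sample in time $\tau$ the description of an operator $\widehat B$ that is a $\gamma$-contraction in $\|\cdot\|_\infty$ on all functions of the state. Computing $(\widehat BV)(s)$ takes time $\tau$ and at most $\tau$ evaluations of $Q_V$. The fixed point of $\widehat B$ is the value of a deterministic stationary policy. With probability at least $1-2^{-n}$, it is at least $\Lambda$ at all states.

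**Intuition** (full proof in Appendix A.3). We define a concave relaxation over fractional plans that may react to past randomness. Its value $W$ satisfies a one-step Bellman inequality in the true model, so the plan can be discarded and recomputed at every state. We solve the relaxation by repeatedly shrinking the plan and adding a hill-climbing set. The number of rounds does not depend on $n$, $k$ or the number of stages, so the first action can be found by sampling. Finally, $\widehat B$ maximizes over a short list of such actions. The list does not depend on $V$, which gives contraction.

### 4.3 Optimality of the Constant

**Theorem 3 (Hardness).** Fix a rational $\gamma\in(0,1)$ and $\beta\in(0,1/e]$. There is $\varepsilon>0$ such that, unless NP = RP, no randomized policy with polynomial time per decision guarantees
$$V^\pi\ge V^\varnothing+(1-1/e+\beta)(V^*-V^\varnothing)-\varepsilon V^*-\varepsilon$$
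on all instances satisfying Assumption 2 with $\lambda=1$.

**Intuition** (full proof in Appendix A.4). The usual reduction from maximum coverage needs directed edges. We replace each edge by many long parallel paths, which two consecutive cascades are likely to cross but a single cascade is not.

## 5 Results & Discussion

For subadditive arms, Corollary 1 raises the certified ratio of ZSW's algorithm from about $0.017$ in the introductory example to $0.632$. Theorem 1 also passes on better accuracy. With such arms and monotone iterates, a solver that secures 95% of the best one-step gain secures 95% of the optimal return.

Theorems 1(b) and 2 bound the gain over never intervening. This matters when the baseline is high. In ZSW's experiment, about 71% of the nodes are active with no intervention, against about 82% under their best policy.

## 6 Conclusion & Future Work

We have determined how an approximation ratio for Bellman updates passes to the whole horizon, and we have given a contracting operator with a guarantee on its fixed point.

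Three limits remain. Theorem 1(c) shows sharpness over all $\alpha$-updates, so hill-climbing itself might do better. The exponent in Theorem 2 depends on $\gamma$ and $\varepsilon$, so that algorithm is of theoretical interest. The constant $1-e^{-\lambda}$ is proved optimal only at $\lambda=1$.

## References

- A. Ageev, M. Sviridenko (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8.
- A. Badanidiyuru, J. Vondrák (2014). Fast algorithms for maximizing submodular functions. *SODA*.
- D. Bertsekas, J. Tsitsiklis (1996). *Neuro-Dynamic Programming*.
- S. Cetin, Y. Chen, D. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- W. Chen, C. Qian, S. Xing, Y. Zhou, V. Crawford (2026). Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810.
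- S. Dughmi, T. Roughgarden, Q. Yan (2011). From convex optimization to randomized mechanisms. *STOC*.
- U. Feige (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- U. Feige, V. Mirrokni, J. Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.
- Y. Hong, Q. Xie, Y. Chen, W. Wang (2023). Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*.
- M. Kearns, Y. Mansour, A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
- D. Kempe, J. Kleinberg, É. Tardos (2003). Maximizing the spread of influence through a social network. *KDD*.
- S. Khanna, B. Lucier (2014). Influence maximization in undirected networks. *SODA*.
- A. Mate, J. Killian, H. Xu, A. Perrault, M. Tambe (2020). Collapsing bandits and their application to public health interventions. *NeurIPS*.
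- G. Nemhauser, L. Wolsey, M. Fisher (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14.
- B. Peng, W. Chen (2019). Adaptive influence maximization with myopic feedback. *NeurIPS*.
- L. Rohwedder, R. Zenklusen (2026). Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
- A. Srinivasan (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- L. Sun, W. Huang, P. Yu, W. Chen (2018). Multi-round influence maximization. *KDD*.
- P. Whittle (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A.
- H. Zhang, Z. Sun, K. Wang (2025). Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274.
- J. Zhang, P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

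## A Technical Appendices

### A.1 Full Proof of Theorem 1

We prove (a) and (b) together. Let $\nu=\mu$ in (a), let $\nu=\lambda$ in (b), and put $\rho=\rho(\alpha,\nu)$. Then
$$\rho\le\alpha,\qquad \alpha\bigl(\rho+(1-\rho)\nu\bigr)=\rho.\tag{2}$$

**The coupling.** Fix a state $s$ and an optimal deterministic stationary policy $\pi^*$. We construct random sets $Z_t\subseteq S_t\subseteq S_t^*$. Start from $S_0=S_0^*=s$, with $Z_0=\varnothing$ in (a) and $Z_0=s$ in (b).

At step $t$, let $A_t=\pi^*(S_t^*)$ and $a_v=\mathbf 1\{v\in A_t\}$. Draw independently a bit $X_t$ of mean $\alpha$, uniform variables $\theta_v\in(0,1]$, and the live edges. Put
$$p_v^+=p_v(S_t^*(v),a_v),\qquad p_v^\circ=\min\{p_v^+,\ p_v(S_t(v),X_ta_v)\}.$$
Let $p_v^-=0$ in (a) and $p_v^-=p_v(Z_t(v),0)$ in (b). In both cases $p_v^-\le p_v^\circ\le p_v^+$.

Let $u^-\subseteq u^\circ\subseteq u^+$ be the sets of nodes whose $\theta_v$ is at most the respective threshold. Their cascades through the common live edges are $Z_{t+1}$, $S_{t+1}$ and $S_{t+1}^*$.

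Thus $S^*$ is an optimal run. The process $Z$ is empty in (a) and is a run without interventions in (b). Let $\mathcal F_t$ be generated by the sets $u^-$, $u^+$ and the live edges of all steps before $t$. It determines $Z_t$, $S_t^*$, $A_t$ and the thresholds $p_v^\pm$ of step $t$.

**The invariant.** We claim that
$$\Pr(v\in S_t\mid\mathcal F_t)\ge\rho\qquad\text{for every }v\in S_t^*\setminus Z_t.\tag{3}$$
This is clear at $t=0$. Assume it at time $t$. We first show that every node satisfies
$$\mathbb E[p_v^\circ-p_v^-\mid\mathcal F_t]\ge\rho\,(p_v^+-p_v^-).\tag{4}$$

*Case 1: $v\notin S_t^*\setminus Z_t$.* Here $S_t(v)=S_t^*(v)$, so $p_v^\circ=p_v^+$ whenever $X_t=1$. This event has probability $\alpha\ge\rho$.

*Case 2: $v\in S_t^*\setminus Z_t$ and $a_v=0$.* Here $p_v^\circ=p_v^+$ whenever $v\in S_t$, and (3) applies.

*Case 3: $v\in S_t^*\setminus Z_t$ and $a_v=1$.* Put $c=p_v(1,0)-p_v^-\ge0$, so that $p_v^+-p_v^-=c+\Delta_v(1)$. If $v\in S_t$, then $p_v^\circ-p_v^-=c+X_t\Delta_v(1)$. If $v\notin S_t$ and $X_t=1$, the definition of $\nu$ gives
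$$p_v^\circ-p_v^-=\min\{p_v(1,1),p_v(0,1)\}-p_v^-\ge\nu\Delta_v(1).$$
Let $x=\Pr(v\in S_t\mid\mathcal F_t)\ge\rho$. Since $X_t$ is independent of the past, the left side of (4) is at least
$$xc+\alpha\bigl(x+(1-x)\nu\bigr)\Delta_v(1).$$
By (2), this is at least $\rho(c+\Delta_v(1))$. So (4) holds in all cases.

Given $\mathcal F_t$, the new information in $\mathcal F_{t+1}$ is a function of the fresh uniforms and edges. Conditioning on it therefore leaves the law of $(S_t,X_t)$ unchanged. For $v\in u^+\setminus u^-$, it makes $\theta_v$ uniform on $(p_v^-,p_v^+]$, still independent of $(S_t,X_t)$. Hence (4) gives
$$\Pr(v\in u^\circ\mid\mathcal F_{t+1})\ge\rho\qquad\text{for }v\in u^+\setminus u^-.$$

Any $w\in S_{t+1}^*\setminus Z_{t+1}$ is joined by a live path to some $v\in u^+\setminus u^-$. The least such $v$ is determined by $\mathcal F_{t+1}$, and $v\in u^\circ$ implies $w\in S_{t+1}$. This proves (3) at time $t+1$. Summing over nodes gives
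$$\mathbb ER(S_t)\ge\rho\,\mathbb ER(S_t^*)+(1-\rho)\,\mathbb ER(Z_t).\tag{5}$$

**Unrolling the updates.** Condition on the entire past and on $X_t$. Then $S_{t+1}$ is contained in a true successor of $S_t$, under action $A_t$ if $X_t=1$ and under $\varnothing$ otherwise. Under Assumption 2 it equals that successor, because the minimum defining $p_v^\circ$ is attained by its second argument. So under either hypothesis of the theorem,
$$R(S_t)+\gamma\,\mathbb E[V_i(S_{t+1})\mid\text{past}]\le\alpha Q_{V_i}(S_t,A_t)+(1-\alpha)Q_{V_i}(S_t,\varnothing)\le V_{i+1}(S_t)+\varepsilon.$$
Take $i=N-t-1$, multiply by $\gamma^t$, and sum over $t<N$:
$$V_N(s)\ge\sum_{t<N}\gamma^t\,\mathbb ER(S_t)-\gamma^N\|V_0\|_\infty-\frac{\varepsilon}{1-\gamma}.$$
The terms with $t\ge N$ would add at most $\gamma^NH$ to the sum. Together with (5), this proves (a) and (b).

**Sharpness.** Take one node of reward $1$, with $p(0,0)=p(1,0)=0$, $p(0,1)=\nu$ and $p(1,1)=1$. Assumption 2 holds and $\mu=\lambda=\nu$.

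Let $V$ be the value of treating independently with probability $\alpha$ at each step. It is monotone, so treatment maximizes $Q_V$. Hence $V$ is an $\alpha$-update of itself with no slack.

Start from the active state. The probability of being active obeys $x_{t+1}=\alpha(x_t+(1-x_t)\nu)$ and tends to $\rho$. Thus $(1-\gamma)V\to\rho$ as $\gamma\to1$, while $V^*=1/(1-\gamma)$ and $V^\varnothing=1$. Both ratios tend to $\rho$, which proves (c). ∎

### A.2 Proof of Proposition 1

(a) Take $k=2$ and three isolated nodes with $p_v(i,a)=a$, so that $Q_V(s,A)=R(s)+\gamma V(A)$. Label the nodes by the sets $X=\{1,2\}$, $Y=\{3,4\}$ and $Z=\{1,3\}$. Let $c(s)$ be the size of the union of the labels in $s$.

For $\theta>0$, the functions
$$V=c+\theta\,\mathbf 1\{X\in s\},\qquad V'=c+\theta\,\mathbf 1\{Z\in s\}$$
are monotone and submodular. On $V$, hill-climbing takes $X$ and then $Y$, reaching $4+\theta$. On $V'$, it starts with $Z$ and reaches $3+\theta$. So $\|V-V'\|_\infty=\theta$ while $\|BV-BV'\|_\infty=\gamma$.

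The step that fails in ZSW's argument is their Theorem 3. Composing $k$ single-node Bellman maximizations optimizes over all $k$-tuples, and this differs from hill-climbing.

(b) Take $k=1$, a path $y_1$–$v$–$y_2$ with edge weights $1/2$, and an isolated node $z$. Let $p(i,a)=i$ at $y_1,y_2$ and $p(i,a)=a$ at $v,z$. The only rewards are $r_v=1$ and $r_z=1/2$.

We have $B0=R$. With $j=|s\cap\{y_1,y_2\}|$,
$$(B^20)(s)=R(s)+\gamma\max\{1,\ 3/2-2^{-j}\}.$$
The maximum equals $1,1,5/4$ for $j=0,1,2$, which violates submodularity. ∎

### A.3 Full Proof of Theorem 2

**The relaxation.** Let $d_v=\max\{\Delta_v(0),\Delta_v(1)\}$. In the *optimistic model*, each arm independently draws at each step a Boolean rule and applies it to its state $i$ and action $a$:

| Rule | Probability |
|---|---|
| $1$ | $p_v(0,0)$ |
| $i$ | $p_v(1,1)-p_v(0,0)-d_v$ |
| $i\vee a$ | $d_v-\Delta_v(1)$ |
| $a$ | $\Delta_v(1)$ |
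| $0$ | $1-p_v(1,1)$ |

These probabilities are nonnegative by Assumptions 1 and 2, and they sum to one. The resulting kernel is the true one, except that $\Delta_v(0)$ is raised to $d_v$.

Fix a horizon $T$. A subscript $\le T$ means that rewards after time $T$ are dropped. Let $\omega_t$ consist of the rules and live edges of step $t$. A *scenario* is $\omega=(\omega_0,\dots,\omega_{T-1})$. A *history* is a prefix $\omega_{<t}$ of positive probability with $t<T$. A *target* is a pair $q=(w,t')$ of a node and a time $t'\le T$.

Write $(v,t)\leadsto q$ if the rule of $v$ at step $t$ contains $a$, and a chain of live edges and later rules containing $i$ leads from there to $w$ at time $t'$. This relation depends only on $\omega$. All rules are disjunctions, and cascades preserve unions. Hence a target is active in the optimistic model exactly when it is active without interventions or some treated pair $(v,t)$ has $(v,t)\leadsto q$.

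A *plan* $x$ assigns to each history $h$ a vector $x(h)\in[0,1]^n$ with sum at most $k$. Given the initial state $s$, let $b_q=\gamma^{t'}r_w$ if $q$ is inactive without interventions, and $b_q=0$ otherwise. With $\phi(L)=1-e^{-L}$, define
$$L_q(x)=\lambda\sum_{(v,t)\leadsto q}x_v(\omega_{<t}),\qquad G_s(x)=\mathbb E\sum_qb_q\,\phi(L_q(x)).$$
The function $G_s$ is concave. Put $\Gamma_T(s)=\max_xG_s(x)$ and $W_T=V^\varnothing_{\le T}+\Gamma_T$. Equivalently,
$$W_T(s)=\max_x\ \mathbb E\sum_{q=(w,t')}\bigl(\gamma^{t'}r_w-b_qe^{-L_q(x)}\bigr).\tag{6}$$
Each $b_q$ is nonincreasing in $s$. So $\Gamma_T$ is nonincreasing in $s$, while $W_T$ is nondecreasing in $s$. It is also nondecreasing in $T$.

**Rounding.** Let $y\in[0,1]^n$ have sum at most $k$. While two coordinates are fractional, transfer a mean-zero random amount between them so that one becomes integral. Round a last fractional coordinate on its own, preserving its mean. The result is a set $A$ with $|A|\le k$.

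For $c\in[0,1]^n$, the product $\prod_v(1-c_vy_v)$ is concave along each transfer and linear in each coordinate. Therefore
$$\mathbb E\prod_{v\in A}(1-c_v)\le\prod_v(1-c_vy_v)\le e^{-\sum_vc_vy_v}.\tag{7}$$

**Lemma 1.**

(i) $W_T\ge V^\varnothing_{\le T}+(1-e^{-\lambda})(V^*_{\le T}-V^\varnothing_{\le T})$.

(ii) If $A$ is rounded from the first vector of a plan $x$, then $\mathbb E\,Q_{W_{T-1}}(s,A)\ge V^\varnothing_{\le T}(s)+G_s(x)$.

(iii) $\Gamma_T(\varnothing)\le V^*(s)$ for all $s$.

*Proof.* (i) The optimistic kernel is monotone in the state and dominates the true kernel. By backward induction, its optimal values are monotone and at least $V^*_{\le T}$. An optimal deterministic policy for it, started at $s$, defines a $0/1$ plan. Every target that this plan activates beyond the passive run has $L_q\ge\lambda$. The passive runs of the two models have the same law, so (i) follows.

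(ii) Form $A'$ by keeping each member of $A$ independently with probability $\lambda$. Let $S'$ be the optimistic successor of $(s,A')$ under $\omega_0$. Given $A$, treatment then raises the probability of an arm by $\lambda d_v\le\Delta_v(0)$ in state $0$, and by $\lambda\Delta_v(1)\le\Delta_v(1)$ in state $1$. So the true successor stochastically dominates $S'$, and
$$\mathbb E\,Q_{W_{T-1}}(s,A)\ge R(s)+\gamma\,\mathbb E\,W_{T-1}(S').$$

Bound $W_{T-1}(S')$ from below by using the plan $x(\omega_0,\cdot)$ in (6). A target at a positive time is inactive in the passive continuation from $S'$ exactly when two conditions hold: it is inactive in the passive run from $s$, and no $v\in A'$ has $(v,0)\leadsto q$.

Given $\omega$, inequality (7) bounds the probability of the second condition by $\exp(-\lambda\sum_{(v,0)\leadsto q}x_v(\omega_{<0}))$. Multiplying by the exponential factor of the continuation plan gives $e^{-L_q(x)}$. Summing over targets proves (ii).

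(iii) From $W_0=R$ and (ii), induction gives $W_T\le V^*_{\le T}$. Hence $\Gamma_T(\varnothing)\le W_T(\varnothing)\le W_T(s)\le V^*(s)$. ∎

**Solving the relaxation.** Fix $s$, and abbreviate $G=G_s$ and $\Gamma=\Gamma_T(s)$. Let $\mathbf 1_{h,A}$ be the indicator of the coordinates $(h,v)$ with $v\in A$. We first define the algorithm on all histories. Only a small part of it will be executed.

> **Algorithm 1 (Hill-climbing sweeps).** Set $x^0=0$. For $j=1,\dots,m$:
>
> 1. Put $\eta=2/(j+1)$ and $z=(1-\eta)x^{j-1}$.
> 2. Visit the histories $h$ in order of length. At each $h$:
>    - draw $M$ fresh independent scenarios conditioned on $h$;
>    - let $\hat g(A)$ be their average of $\sum_qb_q\phi(L_q(z+\eta\mathbf 1_{h,A}))$;
>    - choose $A$ by hill-climbing on $\hat g$, and replace $z$ by $z+\eta\mathbf 1_{h,A}$.
> 3. Set $x^j=z$.

Each $x^j$ is a convex combination of plans, so it is a plan.

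**Lemma 2.** With $\xi=2kTH\sqrt{n/M}$,
$$\mathbb E\,G(x^m)\ge(1-14/m)\,\Gamma-m\xi.$$
The first vector of $x^m$ can be sampled in time $(TM+2)^m\,\mathrm{poly}(I,T,M,m)$.

*Proof.* Let $x^*$ maximize $G$, and put
$$D(x)=\langle\nabla G(x),x\rangle=\mathbb E\sum_qb_qL_q(x)e^{-L_q(x)}.$$
Since $Le^{-L}\le\phi(L)$, every plan satisfies $0\le D\le G\le\Gamma$.

*Loss from shrinking.* For $0\le\eta\le1$, the power series gives $e^{\eta L}-1\le\eta L+\eta^2(e^L-1)$. Multiplying by $e^{-L}$ gives
$$\phi(L)-\phi((1-\eta)L)\le\eta Le^{-L}+\eta^2\phi(L).$$
Hence
$$G(x^{j-1})-G((1-\eta)x^{j-1})\le\eta D(x^{j-1})+\eta^2\Gamma.\tag{8}$$

*Gain from climbing.* Consider the visit to a history $h$ of length $t$ in sweep $j$. Let $g(A)$ be the mean of $\hat g(A)$ given all earlier samples, and let $\zeta_h=\max_A|\hat g(A)-g(A)|$. There are at most $2^n$ sets, and the samples lie in $[0,H]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
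$$\mathbb E\zeta_h\le H\sqrt{\ln(2^{n+1})/(2M)}\le H\sqrt{n/M}.$$

Define, with expectation over the scenario only,
$$\sigma_v(h)=\lambda\,\mathbb E\Bigl[\sum_{q:\,(v,t)\leadsto q}b_qe^{-L_q(x^j)}\Bigm|h\Bigr]=\frac1{\Pr(h)}\,\frac{\partial G}{\partial x_v(h)}(x^j).$$
Every intermediate plan of the sweep is coordinatewise at most $x^j$. Also $\phi(L+\eta\lambda)-\phi(L)\ge\eta(1-\eta)\lambda e^{-L}$. So at every pick, each unchosen node $v$ has $g$-marginal at least $\eta(1-\eta)\sigma_v(h)$.

At the $i$th pick, one of the $i$ nodes with largest $\sigma_v(h)$ is still available. Choosing by $\hat g$ instead of $g$ costs at most $2\zeta_h$ per pick. The $k$ largest entries of $\sigma(h)$ sum to at least $\langle\sigma(h),x^*(h)\rangle$. Thus the chosen set satisfies
$$g(A)-g(\varnothing)\ge\eta(1-\eta)\langle\sigma(h),x^*(h)\rangle-2k\zeta_h.$$

The visit increases $G$ by $\Pr(h)(g(A)-g(\varnothing))$, and $\sum_h\Pr(h)=T$. By concavity,
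$$\langle\nabla G(x^j),x^*\rangle\ge\Gamma-G(x^j)+D(x^j),$$
and the right side lies in $[0,\Gamma]$. Write $\kappa_j=\Gamma-\mathbb EG(x^j)$ and $D_j=\mathbb ED(x^j)$. Summing over histories gives
$$\mathbb E\bigl[G(x^j)-G((1-\eta)x^{j-1})\bigr]\ge\eta(\kappa_j+D_j)-\eta^2\Gamma-\xi.\tag{9}$$

*The recurrence.* Combining (8) and (9),
$$(1+\eta)\kappa_j+\eta D_j\le\kappa_{j-1}+\eta D_{j-1}+2\eta^2\Gamma+\xi.$$
Let $\Phi_j=(j+2)(j+3)\kappa_j+2(j+2)D_j$. Multiplying by $(j+1)(j+2)$ gives
$$\Phi_j\le\Phi_{j-1}+2D_{j-1}+8\,\frac{j+2}{j+1}\,\Gamma+(j+1)(j+2)\xi\le\Phi_{j-1}+14\Gamma+(j+1)(j+2)\xi.$$
Since $\Phi_0=6\Gamma$, we obtain $\kappa_m\le14\Gamma/m+m\xi$.

*Running time.* Given its samples, the choice at $h$ in sweep $j$ depends on only two kinds of earlier choices: those of sweep $j$ at proper prefixes of $h$, and those of earlier sweeps along the $M$ sampled scenarios. Compute choices on demand and store them. This does not change their joint law.

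If $C_j$ choices suffice to determine $x^j$ along one scenario, we may take $C_0=0$ and $C_j=T+(TM+1)C_{j-1}$. So $C_m\le T(TM+2)^m$. Each choice takes polynomial time once its inputs are known. ∎

**Proof of (a).** Choose the parameters as follows:

- $T$ is the least integer with $\gamma^TH\le\delta/4$;
- $m=\lceil14/(\varepsilon(1-\gamma))\rceil$;
- $M$ is the least integer with $m\xi\le(1-\gamma)\delta/4$.

At state $s$, the policy $\pi$ runs Algorithm 1 from $s$ and rounds the first vector of $x^m$. This takes time $\tau$. Put $W=W_T$. Lemmas 1(ii) and 2, together with $W\ge W_{T-1}$ and $\Gamma_T(s)\le\Gamma_T(\varnothing)$, give
$$\mathbb E\,Q_W(s,\pi(s))\ge W(s)-(1-\gamma)\bigl(\varepsilon\Gamma_T(\varnothing)+\delta/4\bigr)\qquad\text{for all }s.\tag{10}$$
Iterating (10) yields $V^\pi\ge W-\varepsilon\Gamma_T(\varnothing)-\delta/4$. By Lemma 1(i), Lemma 1(iii) and the choice of $T$, this is at least $\Lambda+\delta/2$.

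**Proof of (b).** Draw $K=\lceil16nH^2/((1-\gamma)\delta)^2\rceil$ independent random strings for the algorithm of part (a). They define deterministic policies $\pi_1,\dots,\pi_K$. Set
$$(\widehat BV)(s)=\max_{i\le K}Q_V(s,\pi_i(s)).$$
This is the exact Bellman operator of an MDP with restricted action sets. It is therefore monotone and a $\gamma$-contraction, and its fixed point $\widehat V$ is the value of a deterministic stationary policy.

We have $Q_W\in[0,H]$. Apply Hoeffding's inequality and a union bound over states. With probability at least $1-2^ne^{-2n}\ge1-2^{-n}$, the average of $Q_W(s,\pi_i(s))$ over $i$ is at least its mean minus $(1-\gamma)\delta/4$ at every $s$. On this event, (10) gives
$$\widehat BW\ge W-(1-\gamma)\bigl(\varepsilon\Gamma_T(\varnothing)+\delta/2\bigr).$$
Iterating, $\widehat V\ge W-\varepsilon\Gamma_T(\varnothing)-\delta/2\ge\Lambda+\delta/4$.

In both parts, the spare $\delta/4$ absorbs the error from evaluating exponentials and sampling rational probabilities with polynomially many bits. ∎

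### A.4 Full Proof of Theorem 3

We use the following form of the hardness of maximum coverage (Feige, 1998, Theorem 5.3 and its proof). For each $\beta>0$ there is a constant $d$ such that the following two cases are NP-hard to distinguish, for systems on $N$ elements with all set sizes and element frequencies between $1$ and $d$:

- some $k$ sets cover all elements;
- any $k$ sets cover at most $(1-1/e+\beta/4)N$ elements.

The bound $d$ holds because that reduction starts from bounded-occurrence 3SAT and uses constantly many provers and repetitions.

Put $\varepsilon=\beta\gamma^2(1-\gamma)/12$. Cascade $t$ is the cascade that produces the state at time $t+1$.

**Delay links.** A *link* between two nodes consists of $J=\lceil2^\ell/\sqrt\ell\,\rceil$ internally disjoint paths, each with $\ell$ edges of weight $1/2$. Call a link *good* if both conditions below hold.

1. None of its paths is entirely live in cascade $0$ or in cascade $1$.
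2. For each direction and each $t\in\{0,1\}$, some path has an initial segment live in cascade $t$ and the remainder live in cascade $t+1$.

Condition 1 fails with probability at most $2J2^{-\ell}$.

For condition 2, fix a path, a direction and $t$. For $0\le i<\ell$, consider the event that the first dead edge in cascade $t$ is edge $i+1$, and edges $i+1,\dots,\ell$ are live in cascade $t+1$. These $\ell$ events are disjoint, and each has probability $2^{-\ell-1}$. So condition 2 fails with probability at most
$$4\exp(-J\ell2^{-\ell-1})\le4e^{-\sqrt\ell/2}.$$

Both bounds tend to zero as $\ell$ grows. Fix a constant $\ell$ for which a link is bad with probability at most $\varepsilon/(d(d+1))$.

**The instance.** Create a node for each set, a node for each element, and a source $f$. Link $f$ to every set, and link every set to each of its elements. Set nodes have $p(i,a)=i\vee a$, and all other nodes have $p(i,a)=i$. Elements have reward $1$ and other nodes have reward $0$. The initial state is $\{f\}$. Assumption 2 holds, $\lambda=1$, and active nodes stay active.

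Call an element $y$ *good* if every link incident to a set containing $y$ is good. This fails with probability at most $\varepsilon$. Let $\mathcal C$ be the family of sets treated at time $0$. Under any policy, a good element $y$ behaves as follows.

- **Time 1.** By condition 1, $y$ is inactive, and a set containing $y$ is active only if it lies in $\mathcal C$.
- **Time 2.** If $\mathcal C$ covers $y$, then $y$ is active by condition 2. Otherwise all links at $y$ are entirely inactive at time $1$. Treating their interior nodes or $y$ has no effect, so $y$ stays inactive by condition 1. In either case, all sets containing $y$ are now active through their links to $f$.
- **Time 3 onward.** The element $y$ is active, by condition 2 with $t=1$.

A bad element changes the return by at most $1/(1-\gamma)$. Hence every policy satisfies
$$\Bigl|V^\pi(\{f\})-\gamma^2\,\mathbb E\bigl|\textstyle\bigcup\mathcal C\bigr|-\dfrac{\gamma^3N}{1-\gamma}\Bigr|\le\dfrac{\varepsilon N}{1-\gamma}.\tag{11}$$

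Suppose $k$ sets cover all elements and $\pi$ has the guarantee in the theorem. Apply (11) to $\pi$, to the passive policy, and to a policy that first treats a full cover. Using $V^*+1\le2N/(1-\gamma)$, we get
$$\frac{\mathbb E|\bigcup\mathcal C|}{N}\ge1-\frac1e+\beta-\frac{6\varepsilon}{\gamma^2(1-\gamma)}=1-\frac1e+\frac\beta2.$$
So with probability at least $\beta/4$, the first action of $\pi$ covers more than $(1-1/e+\beta/4)N$ elements. In the second case of Feige's theorem this never happens. Repeating the first decision constantly many times separates the two cases with one-sided error, which gives NP = RP. ∎
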